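# How Early Can a Generator Be Cut? A Sharp Threshold for Langevin Mixing with Intermediate-Layer Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Langevin inversion of a random ReLU generator tolerates a log-concave prior on an intermediate layer. Daras, Dagan, Dimakis and Daskalakis proved fast mixing under a flat prior and left non-uniform priors open. We show that the answer depends on where the generator is cut. For a generator of depth $D$ there is an explicit threshold layer $\ell^*(D)\sim(3\pi/4)^{2/5}D^{3/5}$. Past it, their rate holds for every log-concave prior on the layer's activation cone whose support is bounded and avoids the origin. Before it, some such prior makes mixing exponentially slow, although the signal is drawn from the prior and the score is exact. If the cut is earlier by a further constant factor, a prior no wider than the activation cone traps all but an exponentially small fraction of random restarts.

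## 1 Introduction

Generative priors reduce an inverse problem to a search over the input of a network (Bora et al., 2017). The search becomes more expressive if the network is cut as $G=G_2\circ G_1$ and the input of the decoder $G_2$ is optimized instead (Park et al., 2020; Daras et al., 2021). Score-Guided Intermediate Layer Optimization (SGILO; Daras et al., 2022) learns a prior for this intermediate input and samples the posterior with Langevin dynamics.

The theory of SGILO does not cover the learned prior. Daras et al. (2022) prove that, for a random expansive network of any fixed depth $d\ge2$ and a *flat* prior, Langevin dynamics gets within Wasserstein distance about $\epsilon$ of the posterior in $O(\epsilon^{-2}\log(1/\epsilon))$ steps. They note that a flat prior is unrealistic at an intermediate layer and leave other priors to future work.

Log-concave priors are the first class to try. They are easy to sample on their own, and the posterior remains log-concave when the decoder is linear. *We show that the guarantee extends to this class only if the generator is cut late enough, and we locate the threshold.*

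**Our Contributions:**

1. We give a closed-form quantity $\Gamma$, determined by the decoder depth and the angular width of the prior, that decides whether the guarantee extends. If $\Gamma<1$, it does. If $\Gamma>1$, some prior forces exponential mixing time.
2. We deduce that a depth-$D$ generator must be cut at layer $(1+o(1))(3\pi/4)^{2/5}D^{3/5}$ or later.
3. We construct a convex body whose uniform distribution traps the dynamics in the average case, where both the signal and the initialization are drawn from the prior.

| Prior | Cut | Start | Steps |
|---|---|---|---|
| Flat (Daras et al., 2022) | any | any bounded | $O(\epsilon^{-2}\log(1/\epsilon))$ |
| Every log-concave (Theorem A.1) | $\Gamma<1$ | any bounded | $O(\epsilon^{-2}\log(1/\epsilon))$ |
| Uniform on a segment (Theorem A.2) | $\Gamma>1$ | from the prior | $e^{\Omega(p)}$, with constant probability |
| Uniform on a convex body (Theorem A.3) | $\ell\le cD^{3/5}$ | from the prior | $e^{\Omega(p)}$, with probability $1-e^{-\Omega(p)}$ |

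*Table 1: Langevin dynamics at layer $\ell$, of width $p$, in a generator of fixed depth $D$.*

## 2 Langevin Dynamics with an Intermediate-Layer Prior

**Setting.** Each layer is a map $x\mapsto\sqrt2\,\mathrm{ReLU}(Wx)$. The map $G_1:\mathbb R^k\to\mathbb R^p$ has $\ell\ge1$ layers, and the decoder $G_2$ has $d=D-\ell\ge1$ layers. The signal $x^*\in\mathbb R^p$ is drawn from a prior $\nu$. As in the flat-prior theorem, we observe $y=AG_2(x^*)$, and the loss is
$$f(x)=\tfrac12\|AG_2(x)-y\|^2 .$$

**Sampling with the score.** A score model represents a smoothed prior $\nu_\sigma=\nu*N(0,\sigma^2I)$. We give the algorithm the exact score of $\nu_\sigma$. At inverse temperature $\beta$, the target and the iteration are
$$\mu\propto e^{-\beta f}\nu_\sigma,\qquad x_{t+1}=x_t-\eta\nabla f(x_t)+\frac\eta\beta\nabla\log\nu_\sigma(x_t)+\sqrt{2\eta/\beta}\;u_t, \tag{1}$$
with independent $u_t\sim N(0,I_p)$. We take $\sigma^2=\lambda/\beta$ for a small constant $\lambda$, so the prior is resolved at least as finely as the likelihood.

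**Aperture.** The *aperture* of a set is the largest angle between two of its nonzero points. A wide random layer maps an angle $\theta$ to approximately
$$g(\theta)=\arccos\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}.$$
Write $\theta_i=g^{\circ i}(\theta)$ and $\omega_i=g^{\circ i}(\pi)$. The *activation cone* $\mathcal C_\ell$ is the closed convex cone generated by the range of $G_1$. Its aperture is approximately $\omega_\ell\le\pi/2$.

## 3 Theoretical Results

For $0<\theta<\pi$, define
$$P_d(\theta)=\prod_{i=0}^{d-1}\Big(1-\frac{\theta_i}{\pi}\Big),\qquad \Gamma_d(\theta)=\frac{(\cos\theta_d-\cos\theta)^2}{4P_d(\theta)\sin^2\theta}.$$

**Theorem 3.1 (Informal).** *Let the generator and the measurements satisfy the usual random-weight conditions, and let $\beta\ge Cp$. Consider log-concave priors on $\mathcal C_\ell$ whose support is bounded and stays away from the origin.*

- *If $\Gamma_{D-\ell}(\omega_\ell)<1$, then for every such prior, (1) gets within Wasserstein distance $\epsilon+e^{-\Omega(\beta)}$ of $\mu$ in $O(\epsilon^{-2}\log(1/\epsilon))$ steps.*
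- *If $\Gamma_{D-\ell}(\omega_\ell)>1$, then for some such prior, (1) can stay at distance $\Omega(1)$ from $\mu$ for $e^{\Omega(\beta)}$ steps.*

*The first case holds exactly when $\ell\ge\ell^*(D)$, where $\ell^*(D)\sim(3\pi/4)^{2/5}D^{3/5}$.*

The prior in the second case traps only a constant fraction of starts. The next result rules out random restarts as a remedy.

**Theorem 3.2 (Informal).** *If $\ell\le cD^{3/5}$, there is a convex body in $\mathbb R^p$ of aperture at most $\omega_\ell$ with the following property. Let $\nu$ be uniform on it and draw $x^*,x_0\sim\nu$ independently. With probability $1-e^{-\Omega(p)}$, (1) stays at distance $\Omega(1)$ from $\mu$ for $e^{\Omega(\beta)}$ steps.*

This body need not lie inside $\mathcal C_\ell$. Corollary A.4 gives a lower-dimensional version that does.

**Sketch of the proof:** A log-concave prior pushes toward any typical signal, up to a small error. It therefore cannot trap the dynamics if the loss also pushes toward the signal throughout the support. Along a ray at angle $\theta$ from $x^*$, this condition is a quadratic inequality in the norm. It holds on the whole ray exactly when $\Gamma_d(\theta)<1$. A synchronous coupling then gives mixing. If the inequality fails at some point, the segment from that point to $x^*$ is a trap.

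The exponent $3/5$ comes from two competing forces. A deep decoder preserves norms but collapses angles, so its pull toward the direction of $x^*$ is only of order $\theta(d\theta)^{-3}$. A chord of angle $\theta$ dips below the sphere by order $\theta^2$, and the decoder resists this with a force of order $\theta^3$ along the chord. The forces balance at $d^3\theta^5\asymp1$, and $\theta\asymp1/\ell$.

For Theorem 3.2 we use a slightly flattened spherical cap with a conical tip. In high dimension, two random points of this body lie near its rim, in almost orthogonal directions from its axis. The route between them moves toward the axis, and the flattening is too mild to prevent this. Once the iterate reaches the conical part, the decoder restores its norm by pushing it toward the tip. The angular pull is too weak to bring it back.

## 4 Numerical Values

The criterion can be evaluated by iterating $g$.

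| Cut $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $D$ with $\Gamma_{D-\ell}(\omega_\ell)<1$ | 5 | 10 | 14 | 20 |
| $\Gamma$ at that depth | 0.82 | 0.98 | 0.84 | 0.99 |
| $\Gamma$ one layer deeper | 1.30 | 1.27 | 1.01 | 1.13 |

*Table 2: Rounded values of the criterion.*

Since $\omega_1=\pi/2$, the first column also covers priors on the nonnegative orthant: four decoder layers are always safe, and five are not. Daras et al. (2022) report better reconstructions from priors on later layers. Our threshold points the same way, although trained networks are outside our model.

## 5 Related Work

Hand and Voroninski (2018) introduced the landscape analysis of random expansive generators. Huang et al. (2021) proved convergence of a gradient method, and we use two of their gradient estimates. Daskalakis et al. (2020) showed that constant expansion suffices. The closest work is Daras et al. (2022), from which we take the model, the form of the guarantee and the use of polar coordinates. Nguyen et al. (2021) also analyze Langevin dynamics for generator inversion, without a prior on an intermediate layer. Park et al. (2020) choose the cut on validation data.

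The map $g$ comes from the kernel of Cho and Saul (2009), and its depth asymptotics are known (Hayou et al., 2019). Matzberger and Prochno (2026) quantify the information lost through this collapse of angles. One-point monotonicity of the population loss of a single ReLU appears in Tian (2017). Our coupling is the standard one for strongly convex potentials (Durmus and Moulines, 2019).

With linear measurements, posterior sampling is cryptographically hard for general priors (Gupta et al., 2024) and efficient for smooth, strongly log-concave ones (Xun et al., 2025). Xun et al. observe that Langevin dynamics started from the prior passes through an atypical region of smaller norm. Our second trap is placed in such a region.

Bandeira et al. (2022) prove exponential lower bounds for Gaussian priors with a specially designed forward map and a worst-case start. Here the forward map is the standard random decoder, and both the signal and the start are drawn from the prior. Zhang (2025) shows that a convex constraint can also spoil a benign landscape in low-rank recovery.

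## 6 Conclusions

The flat-prior guarantee behind SGILO extends to log-concave priors when the cut is past layer $\ell^*(D)\approx1.41\,D^{3/5}$, and it fails for earlier cuts. We do not decide the boundary case $\Gamma=1$. The lower bounds concern the fixed-temperature dynamics (1), and they do not exclude annealing or a warm start computed from $y$. Priors that are not log-concave remain to be classified.

## References

- Bandeira, Maillard, Nickl, Wang (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.
- Bora, Jalal, Price, Dimakis (2017). Compressed sensing using generative models. ICML.
- Cho, Saul (2009). Kernel methods for deep learning. NIPS.
- Daras, Dagan, Dimakis, Daskalakis (2022). Score-guided intermediate layer optimization: Fast Langevin mixing for inverse problems. ICML.
- Daras, Dean, Jalal, Dimakis (2021). Intermediate layer optimization for inverse problems using deep generative models. ICML.
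- Daskalakis, Rohatgi, Zampetakis (2020). Constant-expansion suffices for compressed sensing with generative priors. NeurIPS.
- Durmus, Moulines (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. Bernoulli.
- Gupta, Jalal, Parulekar, Price, Xun (2024). Diffusion posterior sampling is computationally intractable. ICML.
- Hand, Voroninski (2018). Global guarantees for enforcing deep generative priors by empirical risk. COLT.
- Hayou, Doucet, Rousseau (2019). On the impact of the activation function on deep neural networks training. ICML.
- Huang, Hand, Heckel, Voroninski (2021). A provably convergent scheme for compressive sensing under random generative priors. J. Fourier Anal. Appl. Lemma numbers follow arXiv:1812.04176.
- Matzberger, Prochno (2026). The information cost of depth in random ReLU networks. arXiv:2612.30696.
- Nguyen, Jagatap, Hegde (2021). Provable compressed sensing with generative priors via Langevin dynamics. arXiv:2102.12643.
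- Park, Smedemark-Margulies, Daniels, Yu, van de Meent, Hand (2020). Generator surgery for compressed sensing. NeurIPS workshop; arXiv:2102.11163.
- Tian (2017). An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML.
- Xun, Gupta, Price (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. NeurIPS.
- Zhang (2025). Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717.

## A Formal statement

We use the two conditions of Hand and Voroninski (2018). A matrix with rows $w_i$ satisfies the *Weight Distribution Condition* (WDC) with constant $\delta$ if, for all nonzero $x,x'$ at angle $\theta$,
$$\Big\|\sum_i1_{w_i\cdot x>0}1_{w_i\cdot x'>0}\,w_iw_i^\top-\frac{\pi-\theta}{2\pi}I-\frac{\sin\theta}{2\pi}M_{\hat x\leftrightarrow\hat x'}\Big\|\le\delta .$$
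Here $\hat x=x/\|x\|$, and $M_{\hat x\leftrightarrow\hat x'}$ swaps $\hat x$ and $\hat x'$ and vanishes on their orthogonal complement.

The matrix $A$ satisfies the *Range Restricted Isometry Condition* (RRIC) with constant $\delta$ if $|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|$ whenever $v$ and $v'$ are differences of points in the range of $G_2$.

We assume throughout that $p\ge2$, that every layer satisfies the WDC, and that $A$ satisfies the RRIC. These conditions hold with high probability for sufficiently expansive Gaussian layers and sufficiently many Gaussian measurements. Where $f$ is not differentiable, $\nabla f$ is any measurable choice of Clarke subgradient.

**Constants.** A statement holds *in the low-noise regime* if there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, there are $C,c>0$ for which it holds whenever
$$\beta\ge Cp,\qquad 0<\eta\le c,\qquad \delta\le c .$$
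The constants $\lambda_0,C,c$ may depend on the depths and on the parameters $\alpha,R$ below, and $C,c$ may also depend on $\lambda$. They do not depend on the widths or on the prior. The constants $C_0,c_0,c_1$ are universal.

We call $(x^*,x_0)$ *trapped* if both of the following hold, where $\mathcal W_j$ is the $j$-Wasserstein distance:

- With probability at least $1-e^{-c\beta}$, we have $\|x_t-x^*\|\ge c$ for all $t\le e^{c\beta}/\eta$.
- $\mathcal W_1(\mathrm{Law}(x_t),\mu)\ge c$ for all these $t$.

Fix $d\ge1$ and $\alpha\in(0,\pi/2]$. The following results hold in the low-noise regime.

**Theorem A.1.** *Suppose $\Gamma_d(\alpha)<1$, and let $R\ge1$. Let $\nu$ be log-concave, with support $K\subset\{1/R\le\|x\|\le R\}$ of aperture at most $\alpha$. For all $x^*$ in a set of $\nu$-measure at least $1-e^{-p}$, all $\|x_0\|\le R$ and all $t$,*
$$\mathcal W_2(\mathrm{Law}(x_t),\mu)\le C\big(e^{-c\eta t}+\sqrt\eta+\sqrt\delta+e^{-c\beta}\big).$$

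Taking $\eta=\Theta(\epsilon^2)$ and $\delta=O(\epsilon^2)$ gives the rate in Theorem 3.1. The flat-prior theorem likewise assumes $\delta=\mathrm{poly}(\epsilon)$.

**Theorem A.2.** *Suppose $\Gamma_d(\alpha)>1$. Let $u,v$ be unit vectors at angle $\alpha$, and put $\varrho=(\cos\alpha+\cos\alpha_d)/2$. Let $\nu$ be uniform on the segment $[\varrho v,u]$. Then independent $x^*,x_0\sim\nu$ are trapped with probability at least $c$.*

**Theorem A.3.** *Suppose $d^3\alpha^5\ge C_0$. Let $E\subset\mathbb R^p$ be a subspace of dimension $N+1\ge3$, and let $e\in E$ be a unit vector. There is a convex body of $E$,*
$$K\subset\{x\in E:\ \tfrac12\le\|x\|\le2,\ \angle(x,e)\le\alpha/2\},$$
*such that, for $\nu$ uniform on $K$, independent $x^*,x_0\sim\nu$ are trapped with probability at least $1-C_0e^{-c_0N}$.*

**Corollary A.4.** *The quantity $\Gamma_{D-\ell}(\omega_\ell)$ is strictly decreasing in $\ell$. The first layer $\ell^*(D)$ at which it is below $1$ satisfies $\ell^*(D)/D^{3/5}\to(3\pi/4)^{2/5}$. Moreover:*

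1. *If $\Gamma_{D-\ell}(\omega_\ell)<1$, the conclusion of Theorem A.1 holds for every log-concave prior on $\mathcal C_\ell\cap\{1/R\le\|x\|\le R\}$.*
2. *If $\Gamma_{D-\ell}(\omega_\ell)>1$, the conclusion of Theorem A.2 holds for a segment in $\mathcal C_\ell$.*
3. *If $\ell\le c_1D^{3/5}$, Theorem A.3 applies with $\alpha=\omega_\ell$. If $2\le N<k$ and $N\ell\le c_1D^{3/5}$, its conclusion holds for an $(N+1)$-dimensional body inside $\mathcal C_\ell$.*

## B Proof

### B.1 Overview

Sections B.2 and B.3 study the angle map and the loss. Sections B.4 and B.5 prove Theorem A.1. Section B.6 reduces trapping to a statement about a deterministic flow, and Sections B.7 and B.8 construct the two traps. Section B.9 proves the corollary. Throughout, $K$ is the compact convex support of $\nu$, it lies in $\{1/R\le\|x\|\le R\}$, and $x^*\in K$.

### B.2 Preliminaries on the angle map

Put $q=\cos\theta$. The function $q\mapsto\cos g(\theta)$ has derivative $1-\theta/\pi$, so it is increasing and convex. It exceeds $q$ when $q<1$. Hence $q\mapsto\cos\theta_d$ is increasing and convex, with derivative $P_d(\theta)$.

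**Lemma B.1.** *$\Gamma_d(\theta)$ is strictly increasing in $d$ and in $\theta\in(0,\pi)$.*

*Proof.* The product $P=P_d(\theta)$ decreases in both variables, and $\cos\theta_d$ increases in $d$. It remains to show that $(\cos\theta_d-q)/\sin\theta$ increases in $\theta$. Its derivative has the sign of
$$(1-P)(1-q^2)-q(\cos\theta_d-q).$$
This is positive if $q\le0$. Convexity gives $1\ge\cos\theta_d+P(1-q)$, that is, $\cos\theta_d-q\le(1-P)(1-q)$. So it is also positive if $q>0$. ∎

**Lemma B.2.** *We have $\omega_i\sim3\pi/i$. Uniformly in $j'>j\ge1$,*
$$\prod_{i=j}^{j'-1}\Big(1-\frac{\omega_i}\pi\Big)=\Big(\frac j{j'}\Big)^3e^{O(\log(j+1)/j)}. \tag{2}$$
*For $0<\theta\le\pi/2$, with universal constants,*
$$\theta_d\asymp\frac\theta{1+d\theta},\qquad P_d(\theta)\asymp(1+d\theta)^{-3}. \tag{3}$$

*Proof.* The expansion $\cos g(\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$ gives $1/g(\theta)=1/\theta+1/(3\pi)+O(\theta)$. Since $\omega_i\downarrow0$, summing gives first $\omega_i\sim3\pi/i$ and then $1/\omega_i=i/(3\pi)+O(\log(i+1))$. Therefore
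$$1-\omega_i/\pi=\big(i/(i+1)\big)^3e^{O(\log(i+1)/i^2)},$$
which proves (2). For (3), choose $j$ with $\omega_{j+1}<\theta\le\omega_j$. Then $j\asymp1/\theta$ and $\omega_{j+1+i}\le\theta_i\le\omega_{j+i}$ for all $i$, so (2) applies. ∎

### B.3 Properties of the loss function

Let $\theta=\angle(x,x^*)$ and $P=P_d(\theta)$. The infinite-width loss is
$$L(x)=\tfrac12(\|x\|-\|x^*\|)^2+\|x\|\|x^*\|(1-\cos\theta_d).$$
Differentiating gives
$$-\nabla L(x)=\big(\|x^*\|\cos\theta_d-\|x\|\big)\hat x+P\big(x^*-\|x^*\|\cos\theta\;\hat x\big). \tag{4}$$
In particular, $\|\nabla L(x)-x\|\le2\|x^*\|$.

Lemmas 5.1 and 5.2 of Huang et al. (2021), multiplied by $2^d$ to match our scaling, state the following. There is $C_d$ such that, for $\delta\le(16\pi d^2)^{-2}$ and $x,x'\ne0$,
$$\|\nabla L(x)-\nabla L(x')\|\le\Big(1+\frac{C_d\|x^*\|}{\min(\|x\|,\|x'\|)}\Big)\|x-x'\|,$$
$$\|\nabla f(x)-\nabla L(x)\|\le C_d\sqrt\delta\,\max(\|x\|,\|x^*\|). \tag{5}$$
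Thus $\|\nabla f(x)\|\le2\|x\|+3\|x^*\|$ for small $\delta$. We also have
$$\|\nabla L(x)-\nabla L(x')\|\le C\|x-x'\|\qquad\text{if }x\ne0\text{ and }\|x'\|\ge1/(2R). \tag{6}$$
Indeed, the cited bound applies if $\|x\|\ge1/(4R)$. Otherwise $\|x-x'\|\ge1/(4R)$, and we use that $\nabla L(x)-x$ is bounded.

Put $r=\|x\|/\|x^*\|$. Taking the inner product of (4) with $x^*-x$ gives the identity behind the threshold:
$$\begin{aligned}\frac{\langle\nabla L(x),x-x^*\rangle}{\|x^*\|^2}&=(r-\cos\theta)(r-\cos\theta_d)+P\sin^2\theta\\&=\Big(r-\frac{\cos\theta+\cos\theta_d}2\Big)^2+P\sin^2\theta\,\big(1-\Gamma_d(\theta)\big).\end{aligned} \tag{7}$$

**Lemma B.3.** *Under the hypotheses of Theorem A.1, there are $m>0$ and $0<\zeta\le1/(2R)$, depending only on $d,\alpha,R$, such that*
$$\langle\nabla L(x)-\nabla L(x'),x-x'\rangle\ge m\|x-x'\|^2$$
*whenever $\mathrm{dist}(x,K)\le\zeta$ and $\|x'-x^*\|\le\zeta$.*

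*Proof.* Off the line through $x^*$, the Hessian of $L$ is diagonal in polar coordinates. Its entries are
$$1,\qquad1-\frac{\cos\theta_d-P\cos\theta-P'\sin\theta}{r},\qquad1-\frac{\cos\theta_d-P\cos\theta}{r},$$
where $P'=dP_d/d\theta$ is bounded near $\theta=0$. All three tend to $1$ as $(r,\theta)\to(1,0)$. Together with (6), this makes $L$ $\frac12$-strongly convex on a ball $B(x^*,\zeta_0)$, with $\zeta_0$ depending only on $d,R$. Taking $\zeta\le\zeta_0$ settles the case $x\in B(x^*,\zeta_0)$.

Now let $\|x-x^*\|\ge\zeta_0$. Choose $\alpha'>\alpha$ with $\Gamma_d(\alpha')<1$. For small $\zeta$ we have $\theta\le\alpha'$ and $1/(2R)\le\|x\|\le2R$. By Lemma B.1, (7) is positive on this range except at $(r,\theta)=(1,0)$. Compactness in $(r,\theta)$ gives $\langle\nabla L(x),x-x^*\rangle\ge m_0>0$, with $m_0$ independent of $\zeta$.

By (6) and $\nabla L(x^*)=0$, the left side of the lemma is at least $m_0-C\zeta$. This is at least $m_0/2$ for small $\zeta$. Since $\|x-x'\|\le4R$, the claim follows. ∎

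### B.4 The posterior and the iterates are localized

Let $V=-\beta^{-1}\log\nu_\sigma$. Let $M(x)$ be the conditional mean of $X\sim\nu$ given $X+N(0,\sigma^2I)=x$. Differentiating under the integral gives
$$\nabla V(x)=\frac{x-M(x)}\lambda,\qquad M(x)\in K,\qquad\nabla^2V\preceq\frac I\lambda .$$
By Prékopa's theorem, $V$ is convex.

**Lemma B.4.** *Fix $\zeta>0$. In the low-noise regime, with $C,c$ also depending on $\zeta$,*
$$\int_{\|x-x^*\|\ge\zeta}(1+\|x\|)^4\,d\mu\le e^{-c\beta}$$
*for all $x^*$ outside a set of $\nu$-measure at most $e^{-p}$. If $\nu$ is uniform on $K$, this holds for every $x^*\in K$.*

*Proof.* The formula for $L$ gives $\gamma>0$ such that $L(x)\ge2\gamma(1+\|x\|^2)$ when $\|x-x^*\|\ge\zeta$. Integrating (5) from $x^*$ gives $f(x)\ge\gamma(1+\|x\|^2)$ on this set, for small $\delta$. Choose a constant $\varepsilon\in(0,1)$ such that $f\le\gamma/2$ on $B(x^*,3\varepsilon)$.

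Cover $K$ by at most $(3R/\varepsilon)^p$ balls of radius $\varepsilon$. Those of mass below $(\varepsilon/(9R))^p$ have total mass at most $e^{-p}$. Every $x^*\in K$ outside these balls satisfies
$$\nu(B(x^*,2\varepsilon))\ge(\varepsilon/(9R))^p.$$
For uniform $\nu$, this bound holds at every $x^*\in K$, by shrinking $K$ toward $x^*$.

Since $\sigma^2p=\lambda p/\beta\le\varepsilon^2/2$, Markov's inequality gives $\nu_\sigma(B(x^*,3\varepsilon))\ge\frac12(\varepsilon/(9R))^p$. The integral in the lemma is therefore at most
$$2(9R/\varepsilon)^pe^{\beta\gamma/2}\sup_x\,(1+\|x\|)^4e^{-\beta\gamma(1+\|x\|^2)}\le e^{-c\beta}.\qquad∎$$

**Lemma B.5.** *Let $\|x_0\|\le R$ and $\eta\le\lambda\le1/4$. For small $\delta$ and all $t$,*
$$\mathrm{dist}(x_t,K)\le2Re^{-\eta t/(2\lambda)}+10R\lambda+Z_t,\qquad\text{where }\ \mathbb E\,e^{\beta Z_t^2/(32\lambda)}\le2^{p/2}.$$

*Proof.* Put $h=\eta/\lambda$. Define $\xi_0=0$ and $\xi_{t+1}=(1-h)\xi_t+\sqrt{2\eta/\beta}\,u_t$. Each $\xi_t$ is a centered Gaussian with covariance at most $(2\lambda/\beta)I$, so $\mathbb E\,e^{\beta\|\xi_t\|^2/(8\lambda)}\le2^{p/2}$.

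The difference $v_t=x_t-\xi_t$ satisfies
$$v_{t+1}=(1-h)v_t+hM(x_t)-\eta\nabla f(x_t).$$
The distance to $K$ is convex, $M(x_t)\in K$, and $\|\nabla f(x)\|\le2\,\mathrm{dist}(x,K)+5R$. Hence
$$\mathrm{dist}(v_{t+1},K)\le(1-h/2)\,\mathrm{dist}(v_t,K)+h\lambda(5R+2\|\xi_t\|).$$
Iterating gives the claim, with $Z_t$ a nonnegative combination of the $\|\xi_j\|$ of total weight at most $1+4\lambda\le2$. Jensen's inequality gives the exponential moment. ∎

### B.5 Coupling the chain to the posterior

We prove Theorem A.1. Take $m,\zeta$ from Lemma B.3, and let $\lambda\le\zeta/(30R)$. Take $x^*$ outside the exceptional set of Lemma B.4.

Consider the Langevin diffusion
$$dX_\tau=-\nabla(f+V)(X_\tau)\,d\tau+\sqrt{2/\beta}\,dB_\tau,\qquad X_0\sim\mu .$$
Its potential is locally Lipschitz and its drift has linear growth, so it is well defined and stationary. Drive (1) with the increments of the same Brownian motion. Put $x'_t=X_{t\eta}$, $\Delta_t=x_t-x'_t$ and $U=L+V$.

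By Lemmas B.4 and B.5, $x_t$ and $X_\tau$ have fourth moments bounded by $C$. The same lemmas give $t_0=\lceil C/\eta\rceil$ such that, for each $t\ge t_0$, the event
$$\mathcal G_t=\{\mathrm{dist}(x_t,K)\le\zeta,\ \|x'_t-x^*\|\le\zeta\}$$
has probability at least $1-e^{-c\beta}$.

The noise cancels in the difference, so
$$\Delta_{t+1}=\Delta_t-\eta\big(\nabla U(x_t)-\nabla U(x'_t)\big)+\eta\,\mathcal E_t,$$
$$\mathcal E_t=\frac1\eta\int_{t\eta}^{(t+1)\eta}\big[\nabla U(X_\tau)-\nabla U(x'_t)+\nabla(f-L)(X_\tau)\big]d\tau-\nabla(f-L)(x_t).$$
Within one step, $\mathbb E\|X_\tau-x'_t\|^2\le C\eta^2+4\eta p/\beta\le C\eta$. We bound the terms containing $f-L$ by (5). For the remaining term we use (6) on $\mathcal G_t$, and linear growth with the fourth moments on its complement. This gives
$$\|\mathcal E_t\|_{L^2}\le C(\sqrt\eta+\sqrt\delta+e^{-c\beta}).$$

On $\mathcal G_t$, Lemma B.3, the convexity of $V$ and (6) give, for small $\eta$,
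$$\|\Delta_t-\eta(\nabla U(x_t)-\nabla U(x'_t))\|\le\sqrt{1-2m\eta+C\eta^2}\,\|\Delta_t\|\le(1-m\eta/2)\|\Delta_t\|.$$
Off $\mathcal G_t$, the final bound holds after adding $C\eta(1+\|x_t\|+\|x'_t\|)$. Therefore, for $t\ge t_0$,
$$\|\Delta_{t+1}\|_{L^2}\le(1-m\eta/2)\|\Delta_t\|_{L^2}+C\eta\big(\sqrt\eta+\sqrt\delta+e^{-c\beta}\big).$$
Since $\|\Delta_t\|_{L^2}\le C$ for all $t$, iterating from $t_0$ proves the theorem. ∎

### B.6 From barriers to trapping

Let $\nu$ be uniform on $K$, and let $\Pi$ be the projection onto $K$. We compare (1) with the flow
$$\dot x=-\nabla L(x)+F(x),\qquad F(x)=(\Pi x-x)/\lambda. \tag{8}$$
Assume $\lambda\le1/(32R^2)$, and define the tube $\mathcal T=\{\mathrm{dist}(x,K)\le8R\lambda\}$. On $\{\mathrm{dist}(x,K)\le1/(2R)\}$, the vector field is Lipschitz by (6), and
$$\tfrac d{d\tau}\mathrm{dist}(x,K)\le4R-\mathrm{dist}(x,K)/\lambda.$$
So a trajectory that starts in $\mathcal T$ stays there, and it is within $6R\lambda$ of $K$ from time $1$ on.

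**Lemma B.6.** *Fix $\tau_0,\zeta>0$, and start (1) and (8) at the same point of $\mathcal T$. In the low-noise regime, with $C,c$ also depending on $\tau_0,\zeta$, we have $\|x_t-x(t\eta)\|\le\zeta$ for all $t\le\tau_0/\eta$ with probability at least $1-e^{-c\beta}$.*

*Proof.* Fix $x$ and put $z=\Pi x$. Let $X$ have density proportional to $e^{-\|v-x\|^2/(2\sigma^2)}$ on $K$, so that $\mathbb EX=M(x)$. The integral of this function over $z+s(K-z)$ is nondecreasing in $s\in(0,1]$. Its logarithmic derivative at $s=1$ is
$$\dim K-\sigma^{-2}\,\mathbb E\langle X-x,X-z\rangle\ge0.$$
Since $\langle z-x,X-z\rangle\ge0$, we get $\mathbb E\|X-z\|^2\le p\sigma^2$. Hence $\|\nabla V(x)+F(x)\|\le\sqrt{p/(\lambda\beta)}$.

Let $S_t=\sqrt{2\eta/\beta}\sum_{j<t}u_j$. Up to and including the first exit of the chain from $\{\mathrm{dist}(x,K)\le1/(2R)\}$, (5) and the discrete Grönwall inequality give
$$\|x_t-x(t\eta)\|\le C\Big(\eta+\sqrt\delta+\sqrt{p/\beta}+\max_{j\le\tau_0/\eta}\|S_j\|\Big).$$
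By Doob's inequality, the maximum exceeds $\varepsilon$ with probability at most $2^{p/2}e^{-\beta\varepsilon^2/(8\tau_0)}$. So the right side is below $\min(\zeta,1/(4R))$ with probability at least $1-e^{-c\beta}$. On this event no exit occurs. ∎

**Lemma B.7.** *Fix $\gamma>0$. Let $T:\mathbb R^p\to\mathbb R$ be $1$-Lipschitz, and let $\kappa\in\mathbb R$. Suppose that $T$ is smooth near the strip $\{x\in\mathcal T:|T(x)-\kappa|\le\gamma\}$ and that $\dot T\le-\gamma$ along (8) on this strip. If $x_0\in\mathcal T$, $T(x_0)\le\kappa$ and $T(x^*)\ge\kappa+2\gamma$, then $(x^*,x_0)$ is trapped, with $C,c$ also depending on $\gamma$.*

*Proof.* Let $\mathcal S=\{x\in\mathcal T:T(x)\le\kappa\}$. A trajectory that starts in $\mathcal S$ stays there. From time $1$ on, it satisfies $T\le\kappa-\gamma$ and $\mathrm{dist}(x,K)\le6R\lambda$.

Apply Lemma B.6 with $\tau_0=2$ and $\zeta=\min(\gamma,2R\lambda)$. With probability at least $1-e^{-c\beta}$, the chain started anywhere in $\mathcal S$ satisfies $T\le\kappa+\gamma$ for $\lceil1/\eta\rceil$ steps and is then in $\mathcal S$ again. A union bound over $\lceil e^{c\beta/2}\rceil$ such blocks gives $\|x_t-x^*\|\ge\gamma$ for the required time, after decreasing $c$.

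Lemma B.4 gives $\mathbb E_\mu\|x-x^*\|\le\gamma/4$. The $1$-Lipschitz test function $\|x-x^*\|$ then gives the Wasserstein bound. ∎

### B.7 A trap on a segment

We prove Theorem A.2. Since $\alpha_d<\alpha\le\pi/2$, we have $0<\varrho\le1$, and we may take $R=2/\varrho$. Put
$$\bar x=\varrho v,\qquad n=\frac{u-\bar x}{\|u-\bar x\|},\qquad T(x)=\langle x-\bar x,n\rangle.$$
For $x^*=u$ and $x=\bar x$, the square in (7) vanishes and the remaining term is negative. Thus $\langle-\nabla L(\bar x),n\rangle<0$. By continuity of (4), there is $0<\gamma\le\|u-\bar x\|/5$, depending only on $d,\alpha$, such that
$$\langle-\nabla L(x),n\rangle\le-\gamma\qquad\text{whenever }\|x-\bar x\|\le4\gamma\text{ and }\|x^*-u\|\le\gamma .$$

Let $8R\lambda\le\gamma$. If $x\in\mathcal T$ and $\gamma\le T(x)\le3\gamma$, then $F(x)\perp n$ and $\|x-\bar x\|\le4\gamma$. So Lemma B.7 applies with $\kappa=2\gamma$ to all $x^*,x_0\in K$ with $\|x^*-u\|\le\gamma$ and $\|x_0-\bar x\|\le2\gamma$. These pairs have probability at least $c$. ∎

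### B.8 A trap that catches random starts

We prove Theorem A.3. Let $a>0$ be a small universal constant. In this section, $O(\cdot)$ and $\asymp$ hide universal constants independent of $a$, and $o(\cdot)$ refers to $a\to0$, uniformly in all other parameters.

**Scales.** Define $\rho$ by $P_d(\rho)=a^{7/4}\rho^2$. The ratio $P_d(\rho)/\rho^2$ decreases continuously from $+\infty$. By (3), it is $O(d^{-3}(a\alpha)^{-5})$ at $\rho=a\alpha$. So $\rho\le a\alpha$ if $C_0$ is large enough in terms of $a$. Put
$$H=a\rho^2/2,\qquad\chi=0.95\rho,\qquad R=2,$$
and let $16\lambda\le aH$, so that the tube has radius $o(H)$. By (3),
$$P_d(\theta)\asymp a^{7/4}\rho^2\ \text{ for }\theta\in[\rho/50,4\rho],\qquad1-\cos\theta_d=o(H)\ \text{ for }\theta\le4\rho. \tag{9}$$
The second estimate uses $\theta_d^2=O(\rho^2P_d(\rho)^{2/3})$. The exponent $7/4$ is chosen between $2$ and $3/2$. The force opposing entry to the trap will be $O(a^2\rho^3)$, and the force opposing exit will be of order $a^{3/2}\rho^3$.

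**The body.** Write the projection of $x$ onto $E$ as $se+w$ with $w\perp e$, and put $b=\|w\|$. Define polar coordinates about the point $-ae$ by $(s+a,b)=\tilde r(\cos\varphi,\sin\varphi)$. For $b>0$ and an angle $\vartheta$, let
$$\mathbf n_\vartheta=\cos\vartheta\;e+\sin\vartheta\;\hat w,\qquad\mathbf t_\vartheta=-\sin\vartheta\;e+\cos\vartheta\;\hat w .$$
Set
$$J(x)=\max_{\chi\le\vartheta\le\pi/2}\big[(s+a)\cos\vartheta+b\sin\vartheta\big],$$
$$K=\{x\in E:\ J(x)\le1+a,\ \ s+a\ge(1+a)\cos\rho\}.$$
The function $J$ is convex and $1$-Lipschitz. For $\varphi\le\pi/2$, it equals $\tilde r\cos((\chi-\varphi)_+)$. Thus $K$ is a cap of the ball $B(-ae,1+a)$, extended by the cone tangent to it at $\varphi=\chi$.

On $K$ we have $\varphi\le\rho$ and $\tilde r=1+o(1)$. Every point of $\mathcal T$ therefore has $s=1+o(1)$, norm $1+o(1)$, and angle at most $1.1\rho$ with $e$. This gives the inclusion in the theorem, and $\theta\le4\rho$ throughout $\mathcal T$.

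**Typical points lie near the rim.** The base of $K$ is an $N$-dimensional ball of radius $b_0=(1+a)\sin\rho$. The body contains the cone joining its base to its tip. Comparing the volume of this cone with that of a cylinder of the same height gives
$$\nu\{b\le(1-a^2)b_0\}\le(N+1)(1-a^2)^N.$$
Points of the rim have squared norm $r_0^2=1+2a(1+a)(1-\cos\rho)$.

Let $x\in K$ have $b\ge(1-a^2)b_0$. Since $s$ is smallest on the base, $\|x\|^2\ge r_0^2-2a^2b_0^2$. Also $\varphi=(1-o(1))\rho>\chi$, so $\tilde r\le1+a$ and $\|x\|^2=\tilde r^2-2a(s+a)+a^2\le r_0^2$.

Let $\psi$ be the angle between $w$ and $w^*$, where stars denote coordinates of $x^*$. The directions $\hat w$ of $x_0$ and $x^*$ are independent and uniform on the unit sphere of $E\cap e^\perp$. So, with probability at least $1-C_0e^{-c_0N}$,
$$b=(1+o(1))\rho\ \text{ and }\ \|x\|=1+(1+o(1))H\ \text{ at both }x_0\text{ and }x^*,\qquad\cos\psi\le0.01\ \text{ at }x_0. \tag{10}$$
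We show that every such pair is trapped. By (9) and (10),
$$\|x^*\|\cos\theta_d=1+(1+o(1))H\qquad\text{on }\mathcal T. \tag{11}$$

**The force of the prior.** Let $x\in\mathcal T$ have $b\ge\rho/2$. By symmetry, $x$ and $\Pi x$ have the same $\hat w$. The optimality conditions for the projection show that the component of $F(x)$ in $E$ is
$$-k_1\mathbf n_\vartheta+k_2e,\qquad k_1,k_2\ge0,\qquad\vartheta=\max(\chi,\varphi(\Pi x))\le\rho,$$
where $k_1=0$ unless $J(\Pi x)=1+a$. This has three consequences.

(a) $\langle F,\mathbf t_\chi\rangle=-k_1\sin(\vartheta-\chi)-k_2\sin\chi\le0$.

(b) $\langle F,\mathbf t_{\varphi(x)}\rangle\le0$. The computation in (a) gives this with $\varphi(\Pi x)$ in place of $\varphi(x)$. The planar cross product $\tilde r\langle F,\mathbf t_\varphi\rangle$ is the same at $x$ and at $\Pi x$, because $F$ is parallel to $\Pi x-x$.

(c) If $x\in E$ and $\|x\|=1-H$, then $\langle F,x\rangle\ge0$. Indeed, $\|\Pi x\|<1$, so $J(\Pi x)\le\|\Pi x+ae\|<1+a$ and $k_1=0$.

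**The flow cannot leave.** Let $T(x)=b\cos\chi-s\sin\chi$. This function is $1$-Lipschitz. For $b>0$ it is smooth, with $\nabla T=\mathbf t_\chi$ and $T=\langle x,\mathbf t_\chi\rangle$. By (10), $T(x^*)=(0.05+o(1))\rho$.

Consider $x\in\mathcal T$ with $-0.3\sqrt H\le T(x)\le-0.1\sqrt H$. Since $\sqrt H=o(\rho)$, we have $b=(0.95+o(1))\rho$. Comparing the angles of $x$ and $x^*$ with $e$ gives $\theta\ge\rho/50$. Moreover,
$$0<\langle x,\mathbf n_\chi\rangle\le J(x)-a\cos\chi\le1+a(1-\cos\chi)+16\lambda=1+(0.9025+o(1))H.$$
Since $\|x\|^2\le\langle x,\mathbf n_\chi\rangle^2+T^2+(16\lambda)^2$, it follows that $\|x\|\le1+0.95H$. By (4), (a), (9) and (11),
$$\begin{aligned}\dot T&\le\big(\|x^*\|\cos\theta_d-\|x\|\big)\frac T{\|x\|}+P\|x^*\|\sin\theta\\&\le-0.004H^{3/2}+O(a^{7/4}\rho^3)\le-0.003H^{3/2}.\end{aligned} \tag{12}$$
So $T$ is a barrier as in Lemma B.7, with $\kappa=-0.2\sqrt H$ and $\gamma=0.003H^{3/2}$.

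**The flow enters.** The trajectory from $x_0$ stays in $E\cap\mathcal T$. We follow it until the first time $\tau_1$ at which $\varphi=0.9\rho$. Before that time $b\ge(0.9-o(1))\rho$, so (b) and (c) apply. By (4), (11) and (c), the norm is increasing whenever it equals $1-H$. Hence $\|x\|\ge1-H$.

We have $\tilde r\dot\varphi=\langle\dot x,\mathbf t_\varphi\rangle$ and $\langle x,\mathbf t_\varphi\rangle=a\sin\varphi\ge0$. So (4) and (b) give
$$\tilde r\dot\varphi\le\big(\|x^*\|\cos\theta_d-\|x\|\big)\frac{a\sin\varphi}{\|x\|}+P\big(b^*\cos\psi\cos\varphi-s^*\sin\varphi\big).$$
The first term is at most $O(Ha\rho)=O(a^2\rho^3)$. This is $o(P\rho)$, because $P\ge P_d(4\rho)\asymp a^{7/4}\rho^2$. Only the term $Px^*$ of (4) changes $\hat w$. We obtain
$$\dot\varphi\le P\rho\,\big(\cos\psi-0.9+o(1)\big),\qquad\frac d{d\tau}\cos\psi=P\,\frac{b^*}b\sin^2\psi\le1.2P .$$
While $\int P\,d\tau\le0.2$, we therefore have $\cos\psi\le0.25$ and $\dot\varphi\le-0.6P\rho$. Initially $\varphi\le\rho$, so $\varphi$ reaches $0.9\rho$ before this integral reaches $0.2$. Thus
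$$\tau_1\le\bar\tau:=0.2/P_d(4\rho),$$
and $\bar\tau$ depends only on $d$.

Up to time $\tau_1$, the bound $\cos\psi\le0.25$ gives $\|x-x^*\|\ge0.9\rho$. At time $\tau_1$, we have $T=-(0.05+o(1))\rho<-0.3\sqrt H$. By (12), $T\le-0.3\sqrt H$ at all later times, which gives $\|x-x^*\|\ge0.04\rho$.

Apply Lemma B.6 with $\tau_0=\bar\tau+2$ and $\zeta=\min(\gamma,2R\lambda)$. With probability at least $1-e^{-c\beta}$, the chain stays at distance at least $0.03\rho$ from $x^*$ up to step $\lceil(\bar\tau+1)/\eta\rceil$, and at that step it lies in $\{x\in\mathcal T:T(x)\le\kappa\}$. From there, Lemma B.7 and the Markov property keep it away from $x^*$ for $e^{c\beta}/\eta$ steps. The Wasserstein bound follows from Lemma B.4 as before. ∎

### B.9 Locating the cut

We prove Corollary A.4. Monotonicity in $\ell$ follows from Lemma B.1. The layer $\ell^*(D)$ exists because $\Gamma_1(\omega_{D-1})\le\Gamma_1(\pi/2)=1/(2\pi^2)<1$. For $\ell=\lfloor zD^{3/5}\rfloor$ with $z>0$ fixed, Lemma B.2 gives, as $D\to\infty$,
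$$\Gamma_{D-\ell}(\omega_\ell)=\frac{(\cos\omega_D-\cos\omega_\ell)^2}{4\sin^2\omega_\ell\prod_{i=\ell}^{D-1}(1-\omega_i/\pi)}\sim\frac{\omega_\ell^2}{16}\Big(\frac D\ell\Big)^3\longrightarrow\frac{9\pi^2}{16z^5}.$$
The limit equals $1$ at $z=(3\pi/4)^{2/5}$. Together with monotonicity, this proves the asymptotic formula.

By the WDC, one layer maps $x,x'$ to vectors whose inner product is within $2\delta\|x\|\|x'\|$ of $\|x\|\|x'\|\cos g(\angle(x,x'))$. By uniform continuity, $G_1$ maps an angle $\theta$ to $\theta_\ell+o(1)$ as $\delta\to0$, uniformly in the inputs.

For item 1, choose $\alpha\in(\omega_\ell,\pi/2]$ with $\Gamma_d(\alpha)<1$. If $\ell=1$, take $\alpha=\pi/2$ and use that activations are nonnegative. For small $\delta$, the range of $G_1$ has aperture at most $\alpha$. So does $\mathcal C_\ell$, since points $v_i,v'_j$ of the range satisfy
$$\Big\langle\sum_iv_i,\sum_jv'_j\Big\rangle\ge\cos\alpha\sum_i\|v_i\|\sum_j\|v'_j\|\ge\cos\alpha\,\Big\|\sum_iv_i\Big\|\Big\|\sum_jv'_j\Big\|.$$
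Theorem A.1 applies.

For item 2, choose $\alpha<\omega_\ell$ with $\Gamma_d(\alpha)>1$. For small $\delta$, the images under $G_1$ of two opposite latent vectors are at angle at least $\alpha$. So $\mathcal C_\ell$ contains two unit vectors at angle exactly $\alpha$, and it contains the segment of Theorem A.2.

For item 3, the first claim follows from $\omega_\ell\asymp1/\ell$ and $d\ge D/2$. For the second, take $N+1$ orthonormal latent vectors and normalize their images under $G_1$. As $\delta\to0$, all pairwise angles tend to $\omega_{\ell+1}$.

Unit vectors with these limiting angles form a regular simplex with edge $2\sin(\omega_{\ell+1}/2)$ and inradius at least $\sin(\omega_{\ell+1}/2)/N$. Its center has norm at most $1$ and is orthogonal to its edges. By continuity in the Gram matrix, for small $\delta$ the cone $\mathcal C_\ell$ contains an $(N+1)$-dimensional circular cone of aperture $\alpha\asymp1/(N\ell)$. If $N\ell\le c_1D^{3/5}$ with $c_1$ small enough, then $d^3\alpha^5\ge C_0$, and Theorem A.3 applies inside this cone. ∎
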